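# 1 Naming Unknown Objects: Lower Bounds for Discrete BLOG Models

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

An agent that discovers objects must sooner or later name them. A radar operator asks about *this* blip, and an ecologist tags *that* animal. If the objects are known in advance, they come with names. If they are unknown and interchangeable, the names must be attached by a random process, and that process becomes part of the probability model.

Bayesian logic (BLOG) [Milch et al., 2007] attaches names by *probabilistic Skolemization*: new constant symbols are bound to objects by sampling without replacement. Each constant then depends on all the earlier ones. Such dependence is costly, because both the semantics of BLOG and its sampling algorithms rest on *self-supporting instantiations*, partial worlds that contain everything needed to sample their own variables. To sample the thousandth name, one first samples 999 others. It is natural to ask whether a better model, with hidden attributes, auxiliary objects or context-specific dependencies, could avoid this.

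We show that it cannot, and we determine what small instantiations can achieve instead. Our results concern $N$ interchangeable objects, called *balls*, that are produced by one number statement. They hold for BLOG models that have countably many variables, each with countably many values, and that satisfy the well-definedness criterion of Milch et al. A *draw* is a ball-valued variable whose arguments involve no ball, such as a Skolem constant. There are three main results.

1. *Probabilistic Skolemization is exactly optimal.* Suppose that $m$ draws almost surely return distinct balls. However a self-supporting instantiation is chosen for each draw, the expected number of balls it mentions, averaged over the draws, is at least $(m+1)/2$. The original construction attains this value.

2. *Tolerating a few collisions does not help.* Suppose that each of $N$ draws has a self-supporting instantiation of size $o(N)$ in every world, where size bounds both the variables and the balls mentioned. Then the expected fraction of balls left unnamed is at least $1/e-o(1)$, which is the fraction left by independent sampling.

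3. *There are infinitely many thresholds below linear size.* For $O(N)$ draws with instantiations of size $k$ in every world, consider the possible limiting distributions of the number of times a given ball is drawn. This class grows strictly when $k$ reaches the orders $N^{1/2},N^{2/3},N^{3/4},\ldots$, and we identify it exactly between consecutive thresholds. In particular, Chao's inequality from population estimation holds asymptotically for all such models with $k=o(\sqrt N)$, and can fail when $k$ has order $\sqrt N$.

These restrictions come from BLOG's rule that a conditional probability distribution (CPD) must be invariant under permutations of the unknown objects. Without that rule, one integer-valued variable could encode a random permutation, and each name would have an instantiation with two variables and one ball.

Section 1.2 gives three examples, and Section 1.3 sets out the semantics we need. Sections 1.4, 1.5 and 1.6 prove the three results in turn. Section 1.7 discusses earlier work.

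## 1.2 Examples

**Example 1.1**
An urn holds an unknown number of balls. We remove some of them and label them in the order of removal. How much of the urn must be described in order to sample the ball with a given label?

Figure 1.1 shows the model that probabilistic Skolemization produces. The first $i$ constants form a self-supporting instantiation that mentions $i$ balls. With $m$ constants, these counts add up to $m(m+1)/2$.

```
1  type Ball;
2  random Ball B1;  random Ball B2;  random Ball B3;
3  #Ball ~ NumBallsPrior();
4  B1 ~ Uniform({Ball b});
5  B2 ~ Uniform({Ball b : b != B1});
6  B3 ~ Uniform({Ball b : (b != B1) & (b != B2)});
```
**Figure 1.1** Three Skolem constants (Example 1.1).

**Example 1.2**
A radar scan detects each of $N$ aircraft with probability $q$, and each detected aircraft causes one blip. Can we generate the blips first and let each one choose its aircraft afterward?

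The usual model makes Source an *origin function*, so that each aircraft generates its own blip. An instantiation describing one blip then needs to mention only one aircraft. We will see that if Source is an ordinary random function, then more than $qN/2$ aircraft must be mentioned per blip.

**Example 1.3**
We sample $N$ times with replacement from an urn with $N$ balls, and write the results on pages of about $\delta\sqrt N$ lines, where $\delta$ is small. For each pair of pages, a clerk reports a ball that appears on both, if there is one. How often is a given ball reported?

Figure 1.2 gives the dependency statements. There are $O(N)$ reports, and each depends on $O(\sqrt N)$ variables. A ball that was sampled $u$ times is usually reported $\binom u2$ times. So many balls are reported once or three times, and very few twice. We will see that $O(N)$ draws with instantiations of size $o(\sqrt N)$ cannot behave this way.

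```
1  Entry(x, s) ~ Uniform({Ball b});
2  Report(x, y)
3      if Before(x, y) then
4          ~ Uniform({Ball b : (exists Line s  Entry(x, s) = b)
5                            & (exists Line t  Entry(y, t) = b)});
```
**Figure 1.2** Dependency statements for Example 1.3. Pages and lines are guaranteed objects, Before is a fixed order on pages, and `Uniform` returns null on the empty set.

## 1.3 Semantics: Instantiations and Symmetry

### 1.3.1 Models, draws and width

We recall the parts of [Milch et al., 2007] that we use. Besides its guaranteed objects, a model has generated objects. Each of these is a nested tuple recording its type, the objects that generated it, and a serial number. There is a *basic variable* for each application of a random function or a number statement to a tuple of objects. A generated object exists if its generating objects exist and its serial number is at most the value of the corresponding number variable.

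A well-typed assignment to all the basic variables describes a *possible world* when two conditions hold. Every object used as a value must exist, and every variable with a nonexistent argument must have its *default* value. The default is zero for number variables and null otherwise; for Boolean functions we identify null with false.

An *instantiation* $\sigma$ assigns values $\sigma_V$ to finitely many variables $V$. It *supports* $V$ if all the worlds that agree with it also agree on whether the arguments of $V$ exist and, if so, on the applicable clause for $V$ and the CPD arguments in that clause. It then determines a distribution $p_V(\cdot\mid\sigma)$, which we call the CPD that $\sigma$ gives to $V$. An instantiation is *self-supporting* if its variables can be ordered so that each is supported by the assignments before it.

We make the following assumptions throughout.

- There are countably many basic variables, each with countably many values.
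- For each variable $V$ and world $\omega$, some self-supporting instantiation contains $V$ and agrees with $\omega$.
- The type Ball has no guaranteed objects. It has one number statement, with no origin functions, conditions or CPD arguments.
- Nonrandom functions involve only guaranteed objects.

By Theorem 1.10 of [Milch et al., 2007], the first two assumptions give a unique distribution $P$ on worlds such that, for every self-supporting $\sigma$,

$$P(\sigma)=\prod_{V\in \mathrm{vars}(\sigma)}p_V(\sigma_V\mid\sigma).\tag{1.1}$$

We condition on $\#\mathsf{Ball}=N$, for any $N$ of positive probability. From now on all worlds have $N$ balls, support is relative to these worlds, and $\#\mathsf{Ball}$ is left out of instantiations. Equation (1.1) continues to hold. We call an instantiation *admissible* if it is self-supporting and has positive probability.

BLOG imposes two rules on CPDs. The first is that a generated object can receive positive probability only if it was passed in as part of an argument. So it exists in every world that agrees with the supporting instantiation.

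The second rule is invariance under permutations of the generated objects. A permutation $\pi$ of the balls acts by substitution on tuples, variables, instantiations and worlds, and maps each world to an isomorphic one. Thus, if $\sigma$ supports $V$ and gives it the CPD $\mu$, then $\pi\sigma$ supports $\pi V$ and gives it the CPD $\pi\mu$, where $(\pi\mu)(\pi v)=\mu(v)$. In particular, $\pi$ preserves admissibility and preserves $P$.

**Definition 1.1**
A value or variable *mentions* a ball if the ball occurs in it at any depth of nesting. An instantiation mentions the balls mentioned by its variables and their values. Its *width* is the number of balls it mentions. A *draw* is a basic variable that mentions no ball and whose value is a ball or null.

Width does not charge for assignments that involve only guaranteed objects, such as integers. If each assignment mentions at most $a$ balls, then an instantiation of width $w$ has at least $w/a$ variables.

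### 1.3.2 Choice tables

Our proofs compare several runs of the generative process. To couple these runs, we make all their choices in advance.

**Definition 1.2**
A *slot* is a pair $(V,\mu)$ such that some admissible instantiation supports $V$ and gives it the CPD $\mu$. An admissible $\sigma$ *uses* the slots $(V,p_V(\cdot\mid\sigma))$ for $V\in\mathrm{vars}(\sigma)$. A *table* $\varphi$ assigns to each slot $(V,\mu)$ a value of positive probability under $\mu$. An admissible $\sigma$ *follows* $\varphi$ if $\sigma_V=\varphi(V,\mu)$ for every slot $(V,\mu)$ that it uses.

There are only countably many slots.

**Lemma 1.3**

1. An admissible instantiation, completed with default values, is a possible world.
2. Each table $\varphi$ determines a world $\omega(\varphi)$. The self-supporting instantiations that agree with $\omega(\varphi)$ are exactly the admissible instantiations that follow $\varphi$.
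3. Let $\varphi$ be a random table whose rows $\varphi(V,\cdot)$ are independent, with $\varphi(V,\mu)$ distributed as $\mu$. Then $\omega(\varphi)$ has distribution $P$.
4. Suppose two admissible instantiations assign the same value in every slot that both use. Then they agree on all common variables, and their union is admissible.

*Proof* For part 1, we use induction along the ordering of the instantiation. The empty instantiation gives the world with only the balls and the guaranteed objects. Consider adding an assignment $V=v$. If an argument of $V$ is absent from the current world, then $v$ is the default and nothing changes. Otherwise we either set a function value to null or to an existing object, or add finitely many objects whose variables keep their defaults. In each case the result is a possible world.

For part 2, number the variables. Start from the empty instantiation, and repeatedly give the first supported, unassigned variable the value specified by $\varphi$. Every stage is admissible, by (1.1). The default completions converge variable by variable. Their limit $\omega(\varphi)$ is a possible world, since the existence of each object depends on finitely many variables. A variable that is supported at some stage is eventually assigned, because only finitely many variables precede it.

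Now let $\sigma$ be self-supporting, and suppose its first $t-1$ assignments occur in some stage. Then its $t$-th variable $V$ is supported at that stage, and has the value $\varphi(V,p_V(\cdot\mid\sigma))$ in $\omega(\varphi)$. By induction, $\sigma$ agrees with $\omega(\varphi)$ if and only if it takes the table's value at every step.

For part 3, part 2 and (1.1) show that the event "the world agrees with $\sigma$" has the correct probability for every self-supporting $\sigma$. These events, together with the empty event, are closed under intersection. Every event $\{V=v\}$ is a countable union of them. So they determine the distribution.

For part 4, choose a table that both instantiations follow. Both agree with its world. Their union is self-supporting and agrees with that world, so it is admissible by part 2. ■

## 1.4 Exact Naming

Call a finite or countable family of draws $X_1,X_2,\ldots$ *exclusive* if, almost surely, no two of them return the same ball. Let $w_i(\omega)$ be the least width of a self-supporting instantiation that contains $X_i$ and agrees with $\omega$. This minimum is taken with full knowledge of $\omega$, so a lower bound on it applies to every order of evaluation.

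**Theorem 1.4**
Under the assumptions of Section 1.3.1, let $X_1,X_2,\ldots$ be exclusive, and let $\ell$ be the expected number of them that are not null. Then

$$E\sum_{i\,:\,X_i\neq\mathsf{null}}w_i\;\ge\;\frac{\ell(\ell+1)}2 .$$

Moreover, for each integer $t\ge1$, the expected number of non-null draws with $w_i\le t$ is at most $2t-1$.

In Figure 1.1, of any two names, one has an instantiation that mentions the other's ball. This fails in general: two draws could avoid each other by accepting balls of different colors. To remove the effect of attributes, we build one world for each ball $c$, and let $c$ play the same role in each.

*Proof* Let $\star$ be a new symbol. For a variable or value $z$, write $z^c$ for the result of replacing the ball $c$ by $\star$ throughout $z$. Take independent exponential random variables $T(V,v)$ of mean one, indexed by variables and values in which $\star$ may occur. For each ball $c$, define a table by

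$$\varphi^c(V,\mu)=\begin{cases}\arg\min_v\; T(V,v)/\mu(v)&\text{if $V$ does not mention $c$,}\\[2pt] \arg\min_v\; T(V^c,v^c)/\mu(v)&\text{if $V$ mentions $c$,}\end{cases}$$

where $v$ ranges over the support of $\mu$. Almost surely all these minimizers exist and are unique, and each has distribution $\mu$. For fixed $c$, different variables use different exponentials. So $\omega^c=\omega(\varphi^c)$ has distribution $P$.

Call $c$ *named* if some draw equals $c$ in $\omega^c$. In that case, let $\sigma_c$ be a self-supporting instantiation of least width that contains this draw and agrees with $\omega^c$. It is admissible and follows $\varphi^c$. We claim:

> If $c\ne c'$ are both named, then $\sigma_c$ mentions $c'$ or $\sigma_{c'}$ mentions $c$.

Suppose not. Write $\sigma=\sigma_c$ and $\tau=\sigma_{c'}$, where $\sigma$ sets $X_i=c$ and $\tau$ sets $X_j=c'$. A variable that occurs in both mentions neither ball, so its rows in $\varphi^c$ and $\varphi^{c'}$ are equal. By Lemma 1.3(4), $\sigma$ and $\tau$ agree on their common variables. Hence $i\neq j$, and the values of the common variables mention neither ball.

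Let $\pi$ exchange $c$ and $c'$. We show that $\sigma$ and $\pi\tau$ assign the same value in any slot $(V,\mu)$ that both use. Note that neither of these instantiations mentions $c'$.

If $V$ does not mention $c$, then $V=\pi V$ is common to $\sigma$ and $\tau$. Its value is fixed by $\pi$, so $\sigma_V=(\pi\tau)_V$.

If $V$ mentions $c$, then $\tau$ uses the slot $(\pi V,\pi\mu)$, and $(\pi V)^{c'}=V^c$. Let $A$ be the set of values in the support of $\mu$ that do not mention $c'$. Both $\sigma_V$ and $(\pi\tau)_V$ lie in $A$. For $v\in A$ we have $(\pi v)^{c'}=v^c$, and therefore

$$\frac{T\big((\pi V)^{c'},(\pi v)^{c'}\big)}{(\pi\mu)(\pi v)}=\frac{T(V^c,v^c)}{\mu(v)} .$$

Since $\tau$ follows $\varphi^{c'}$, the value $(\pi\tau)_V$ minimizes the left side over $A$. Since $\sigma$ follows $\varphi^c$, the value $\sigma_V$ is the unique minimizer of the right side. So again $\sigma_V=(\pi\tau)_V$.

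By Lemma 1.3(4), $\sigma\cup\pi\tau$ is admissible. But it sets $X_i=X_j=c$, which contradicts exclusivity. This proves the claim.

Now let $B$ be any set of named balls. Each $\sigma_c$ mentions $c$ itself, and the claim supplies one more mention for each pair in $B$. Thus

$$\sum_{c\in B}\mathrm{width}(\sigma_c)\;\ge\;|B|+\binom{|B|}2=\frac{|B|(|B|+1)}2 .\tag{1.2}$$

Take $B$ to be the set of all named balls. Every $\omega^c$ has distribution $P$, so summing over $c$ shows that $E|B|=\ell$, and that the left side of (1.2) has expectation $E\sum_{i:X_i\ne\mathsf{null}}w_i$. Jensen's inequality gives the first statement.

For the second, take $B$ to be the set of named balls with $\mathrm{width}(\sigma_c)\le t$. Then (1.2) gives $|B|\le2t-1$, and $E|B|$ is the expectation we wish to bound. ■

For $m\le N$ distinct, non-null draws, the bound is $m(m+1)/2$. Figure 1.1 attains it for every $m$ and $N$. The case $m=N$ shows that numbering all the balls within the language requires average width at least $(N+1)/2$.

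The theorem also answers the question in Example 1.2, for discrete models in which the aircraft play the role of the balls. Suppose the blips come from a number statement with no origin functions. Then the variables $\mathsf{Source}[(\mathsf{Blip},i)]$ are exclusive draws with $\ell=qN$, and their expected total width is at least $qN(qN+1)/2$. So an origin function can reduce the average width from linear in $N$ to one.

## 1.5 Approximate Naming

We now allow collisions. In this section and the next, we bound the instantiations in every world rather than on average.

**Definition 1.5**
Draws $X_1,\ldots,X_m$ are *$k$-local* if, for each $i$ and each world, some self-supporting instantiation contains $X_i$, agrees with that world, has at most $k$ variables, and has width at most $k$.

Fix $k$-local draws with $k\le N/2$, and fix a ball $b$. Let $D$ be the number of draws equal to $b$, and put

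$$\alpha=E[D],\qquad \varepsilon=2k/N .$$

By symmetry, $\alpha\le m/N$, and $P(D=j)$ is the expected fraction of balls drawn exactly $j$ times.

### 1.5.1 How a ball enters an instantiation

An instantiation may mention $b$ as an argument without ever sampling it. But it cannot *return* $b$ unless some variable hits $b$ by chance.

**Lemma 1.6**
Let $\sigma$ be an admissible instantiation of width at most $N/2$ that sets a draw to $b$. Then $\sigma$ uses a slot $(V,\mu)$ with $\sigma_V=b$ and $\mu(b)<2/N$.

*Proof* In the ordering of $\sigma$, let $V$ be the first variable that does not mention $b$ but whose value $v$ does. The draw has this property, so $V$ exists. Let $\tau$ consist of the assignments before $V$, and let $\mu$ be the CPD that $\tau$ gives to $V$.

Take any ball $b'$ that $\sigma$ does not mention, and let $\pi$ exchange $b$ and $b'$. A variable common to $\tau$ and $\pi\tau$ mentions neither ball. By the choice of $V$, its value mentions neither ball. So $\tau$ and $\pi\tau$ agree on it, and $\tau\cup\pi\tau$ is admissible by Lemma 1.3(4). This union gives $V=\pi V$ both the CPD $\mu$ and the CPD $\pi\mu$. Hence $\mu=\pi\mu$.

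Suppose $v\ne b$. Then $\pi v$ is a generated object whose number variable mentions $b'$. That variable is not in $\tau$, so $\pi v$ does not exist in the default completion of $\tau$. But $\mu(\pi v)=\mu(v)>0$, contrary to the first rule on CPDs. Thus $v=b$.

Finally, $\mu(b)=\mu(b')$ for at least $N/2$ balls $b'\ne b$, so $\mu(b)<2/N$. ■

We use this lemma to isolate the choices that bring in $b$. Let $J$ be the set of slots $j=(V,\mu)$ with $0<\mu(b)<2/N$, and write $p_j=\mu(b)$. We build a random table in two independent steps.

- Choose a *background* table with independent entries. The entry in slot $(V,\mu)$ has distribution $\mu$, except that for slots in $J$ it is conditioned to differ from $b$.
- Choose a set $\Pi\subseteq J$ that contains each $j$ independently with probability $p_j$.

For $S\subseteq J$, let $\varphi_S$ be the background with its entries in $S$ changed to $b$. By Lemma 1.3(3), $\omega(\varphi_\Pi)$ has distribution $P$.

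Fix the background. Let $g_i(S)$ be 1 if $X_i=b$ in $\omega(\varphi_S)$, and 0 otherwise, so that $D=\sum_i g_i(\Pi)$. In a fixed enumeration of instantiations, take the first one that witnesses Definition 1.5 for $X_i$ in $\omega(\varphi_S)$. Let $C_i(S)$ be the set of slots in $J$ that it uses. Lemmas 1.6 and 1.3(2) give

$$g_i(\emptyset)=0,\qquad |C_i(S)|\le k,\qquad g_i(S')=g_i(S)\ \text{ if }\ S'\cap C_i(S)=S\cap C_i(S).\tag{1.3}$$

These are the only properties of the model that our remaining lower bounds use.

### 1.5.2 Coverage

Independent uniform draws are 1-local, and miss $b$ with probability $(1-1/N)^m\approx e^{-\alpha}$. The next theorem shows that, for bounded $\alpha$, draws with sublinear instantiations do no better asymptotically.

**Theorem 1.7**
Under the assumptions of Section 1.3.1, $k$-local draws with $k\le N/2$ satisfy

$$P(D=0)\;\ge\;e^{-\alpha}-4\alpha\,\frac kN\log_2\frac Nk .$$

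*Proof* Condition on the background. For a set $I$ of draws, let $F_I=\max_{i\in I}g_i$, with $F_\emptyset=0$, and put

$$u(I)=P(F_I(\Pi)=0),\qquad\lambda(I)=\sum_{i\in I}E\,g_i(\Pi).$$

We first show that for disjoint $I$ and $I'$,

$$u(I\cup I')\;\ge\;u(I)\,u(I')-\varepsilon\,\lambda(I\cup I').\tag{1.4}$$

Enumerate $J$. Let $a_j$ be the conditional expectation of $F_I(\Pi\cup\{j\})-F_I(\Pi\setminus\{j\})$, given which of the slots before $j$ are in $\Pi$. Define $a'_j$ in the same way from $F_{I'}$. Revealing $\Pi$ one slot at a time gives martingales with increments $(\mathbf 1[j\in\Pi]-p_j)a_j$ and $(\mathbf 1[j\in\Pi]-p_j)a'_j$. They converge in $L^2$, so

$$u(I\cup I')-u(I)u(I')=\mathrm{Cov}\big(F_I(\Pi),F_{I'}(\Pi)\big)=\sum_j p_j(1-p_j)\,E[a_ja'_j].$$

Since $|a_j|,|a_j'|\le1$, we have $a_ja'_j\ge-(a_j)_--(a'_j)_-$, where $x_-=\max(-x,0)$. Also,

$$(1-p_j)\,E(a_j)_-\;\le\;P\big(j\notin\Pi,\ F_I(\Pi)=1,\ F_I(\Pi\cup\{j\})=0\big).$$

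If $F_I(\Pi)=1$, then $g_i(\Pi)=1$ for some $i\in I$. By (1.3), the event on the right can then hold only for the at most $k$ slots $j\in C_i(\Pi)$. Hence

$$\sum_jp_j(1-p_j)\,E(a_j)_-\;\le\;\varepsilon\,P(F_I(\Pi)=1)\;\le\;\varepsilon\,\lambda(I).$$

The same bound holds for $I'$, and (1.4) follows.

Let $\lambda$ be the value of $\lambda(I)$ for the set of all draws, and let $h=\lceil2\log_2(1/\varepsilon)\rceil$. We claim that

$$P(D=0\mid\text{background})\;\ge\;e^{-\lambda}-(h+1)\,\varepsilon\lambda.\tag{1.5}$$

If $\lambda>1/\varepsilon$, the right side is negative, so assume $\lambda\le1/\varepsilon$. By (1.3), $g_i(\Pi)=1$ requires $\Pi$ to meet $C_i(\emptyset)$, so $E\,g_i(\Pi)\le\varepsilon$. Divide the draws among $2^h$ groups $I_t$, always adding the next draw to a group with the least $\lambda(I_t)$. In the end every group has $\lambda(I_t)\le\lambda2^{-h}+\varepsilon\le2\varepsilon$. Furthermore,

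$$u(I_t)\ge1-\lambda(I_t)\ge e^{-\lambda(I_t)}-\lambda(I_t)^2/2 .$$

If numbers $x_t,y_t\in[0,1]$ satisfy $x_t\ge y_t-e_t$ with $e_t\ge0$, then $\prod x_t\ge\prod y_t-\sum e_t$. So $\prod_tu(I_t)\ge e^{-\lambda}-\varepsilon\lambda$. Now merge the groups in pairs for $h$ rounds. By (1.4) and the same product inequality, each round lowers the product by at most $\varepsilon\lambda$. This proves (1.5).

Finally, average over the background. We have $E\lambda=\alpha$, $Ee^{-\lambda}\ge e^{-\alpha}$, and $h+1\le2\log_2(2/\varepsilon)=2\log_2(N/k)$. ■

For $m=N$ and $k=o(N)$, at least $(1/e-o(1))N$ balls are left unnamed in expectation. Naming even two thirds of the urn with $N$ draws requires $k=\Omega(N)$.

## 1.6 A Hierarchy of Local Models

### 1.6.1 Poisson polynomials

Theorem 1.7 constrains only $P(D=0)$. We now describe the whole distribution of $D$. Distances between distributions are in total variation.

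**Definition 1.8**
A *Poisson polynomial* of degree at most $r$ is a random variable

$$Z=\sum_{S\in\mathcal S}\ \prod_{j\in S}U_j ,$$

where the $U_j$ are independent Poisson variables and $\mathcal S$ is a finite list of nonempty sets of size at most $r$. The list may be empty or contain repetitions. Let $\mathcal P_r$ be the closed convex hull of the distributions of these variables.

For instance, $\mathcal P_1$ is the closed convex hull of the compound Poisson distributions on the natural numbers.

**Definition 1.9**
A distribution $\nu$ is *attainable at size* $k(N)$ if for every $\eta>0$ there is a constant $K$ with the following property. For all large $N$, some model as in Section 1.3.1 has a $k(N)$-local family of at most $KN$ draws for which the distribution of $D$ is within $\eta$ of $\nu$.

**Theorem 1.10**
Fix $r\ge1$. Suppose that $k(N)\to\infty$, and that

$$k(N)=\Omega\big(N^{1-1/r}\big)\quad\text{and}\quad k(N)=o\big(N^{1-1/(r+1)}\big).$$

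Then the distributions attainable at size $k(N)$ are exactly those in $\mathcal P_r$. Furthermore, $\mathcal P_r$ is a proper subset of $\mathcal P_{r+1}$.

The theorem follows from the next three propositions.

### 1.6.2 From models to polynomials

**Proposition 1.11**
For $m$ draws that are $k$-local with $\varepsilon=2k/N\le2^{-r-2}$, the distribution of $D$ is within

$$m\,\varepsilon^{r+1}+2^{r+2}\alpha\,\varepsilon$$

of a member of $\mathcal P_r$.

*Proof* Condition on the background, and let $\lambda$ be the conditional mean of $D$. Realize $\Pi$ as $\{j:U_j\ge1\}$, where the $U_j$ are independent Poisson variables with $P(U_j\ge1)=p_j$. Note that $P(U_j\ge2\mid U_j\ge1)\le p_j$: in a Poisson process, a second arrival has less time in which to occur than the first.

Call a set *$i$-reachable* if its elements can be listed as $j_1,\ldots,j_s$ with $j_t\in C_i(\{j_1,\ldots,j_{t-1}\})$ for every $t$. There are at most $k^s$ such sets of size $s$. Among the $i$-reachable sets $S$ with $|S|\le r$ and $g_i(S)=1$, let $\mathcal S_i$ consist of those that are minimal under inclusion. These sets are nonempty by (1.3). So

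$$Z=\sum_i\sum_{S\in\mathcal S_i}\prod_{j\in S}U_j$$

is a Poisson polynomial of degree at most $r$. We show that it usually equals $D$.

Call a pair $(i,S)$ with $S\in\mathcal S_i$ *present* if $S\subseteq\Pi$. Call a present pair *clean* if $U_j=1$ for all $j\in S$, and $\Pi\setminus S$ is disjoint from $C_i(R)$ for every $R\subseteq S$. Given that a pair is present, it fails to be clean with probability at most

$$2r/N+2^r\varepsilon\le2^{r+1}\varepsilon\le\tfrac12 .$$

If $(i,S)$ is clean, then $g_i(\Pi)=g_i(S)=1$ by (1.3). Moreover, induction along the listing shows that every $i$-reachable subset of $\Pi$ lies inside $S$. By minimality, $(i,S)$ is then the only present pair for $i$. So draw $i$ contributes exactly 1 to both $D$ and $Z$.

In particular, there are at most $D$ clean pairs. The expected number of present pairs is therefore at most $2\lambda$. The probability that some present pair is not clean is at most $2^{r+2}\lambda\varepsilon$.

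The only other way to have $D\ne Z$ is that $g_i(\Pi)=1$ for some $i$ with no present pair. In that case every $i$-reachable $R\subseteq\Pi$ with $|R|\le r$ has $g_i(R)=0$. By (1.3), $\Pi\setminus R$ meets $C_i(R)$, so $R$ extends to a larger $i$-reachable subset of $\Pi$. Starting from the empty set, we obtain one of size $r+1$. The probability that $\Pi$ contains such a set for some $i$ is at most $m\,k^{r+1}(2/N)^{r+1}=m\varepsilon^{r+1}$.

Now average over the background. The distribution of $Z$ becomes a countable mixture of distributions of Poisson polynomials, which lies in $\mathcal P_r$, and $E\lambda=\alpha$. ■

If $m=O(N)$ and $k=o(N^{1-1/(r+1)})$, both error terms tend to zero. Since $\mathcal P_r$ is closed, it contains every attainable distribution.

### 1.6.3 From polynomials to models

**Proposition 1.12**
If $k(N)\to\infty$ and $k(N)=\Omega(N^{1-1/r})$, then every member of $\mathcal P_r$ is attainable at size $k(N)$.

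*Proof* We generalize Figure 1.2. First consider a single polynomial $Z$ as in Definition 1.8, where $U_j$ has mean $\theta_j$. For each $j$, create a *pool* of $\lfloor\theta_jN\rfloor$ independent variables, each uniform over the balls. These are auxiliary variables and are not counted in $D$.

Fix $\delta\in(0,1)$. For each entry $S$ of the list $\mathcal S$, let $d=|S|$ and $s=\lceil\delta N^{1-1/d}\rceil$. Divide each pool indexed by $S$ into as few blocks of size at most $s$ as possible. A *cell* is a choice of one block from each of these $d$ pools. For each cell, create a draw that is uniform over the balls occurring in all $d$ blocks, and null if there are none.

Each entry of $\mathcal S$ gives $O((N/s)^d)=O(N/\delta^d)$ draws. Each draw is supported by the at most $ds$ variables in its cell, which depend on nothing else.

A *transversal* of a cell consists of one variable from each block. It is *constant* if its variables all have the same value. The number of transversals, over all cells, whose variables all equal $b$ is

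$$Z_N=\sum_{S\in\mathcal S}\prod_{j\in S}B_j,$$

where $B_j$ counts the occurrences of $b$ in pool $j$. The $B_j$ are independent binomial variables that converge in distribution to the $U_j$. So $Z_N$ converges to $Z$ in total variation. Also, $EZ_N\le EZ$.

We have $D=Z_N$ unless a transversal equal to $b$ shares its cell with a second constant transversal. For $d=1$ we have $s=1$, so this cannot happen. For $d\ge2$, condition on a given transversal being equal to $b$. Another variable in the cell equals $b$ with probability at most $ds/N=o(1)$. Some disjoint transversal is constant with probability at most $s^d/N^{d-1}=\delta^d+o(1)$. Hence

$$P(D\ne Z_N)\le(\delta^2+o(1))\,EZ .$$

For a finite mixture of polynomials, add one variable that selects a component, and make the draws of the other components null. The draws are then $(r\lceil\delta N^{1-1/r}\rceil+2)$-local. For small enough $\delta$ and all large $N$, this is at most $k(N)$ and the error is as small as we like. Finite mixtures are dense in $\mathcal P_r$, so the proof is complete. ■

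Null values are not essential here. Replacing every null by one shared, uniformly chosen ball adds one variable, and moves the distribution of $D$ by at most $1/N$.

### 1.6.4 The hierarchy is strict

Mixtures and limits can produce many distributions, so it is not obvious that higher degree adds anything. We separate the classes by the sparsity of their supports.

**Proposition 1.13**
Let $U$ be Poisson with mean one, and let $\nu$ be the distribution of $\binom U{r+1}$. Then $\nu\in\mathcal P_{r+1}\setminus\mathcal P_r$.

*Proof* Write $U$ as a sum of $n$ independent Poisson variables of mean $1/n$. With probability at least $1-1/n$, each of them is 0 or 1. Their elementary symmetric polynomial of degree $r+1$ then equals $\binom U{r+1}$. So $\nu\in\mathcal P_{r+1}$.

Suppose that $\nu\in\mathcal P_r$. Let $q=(1-\nu(0))/2>0$. We will choose a large integer $L$ and then a small $\eta\le q$. Put $H=2L^{r+1/2}$. Let $Z$ be a finite mixture of Poisson polynomials of degree at most $r$ whose distribution is within $\eta$ of $\nu$.

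Select the mixture component once, and take $L$ independent copies of its vector of Poisson variables. Let $Z_t$ be the polynomial evaluated at the sum of the first $t$ copies, so that $0=Z_0\le Z_1\le\cdots\le Z_L$. Regard each unit of each Poisson count as a point. Then $Z_t$ counts, with multiplicity, certain sets of at most $r$ points. If we *thin* the points of the first $t$ copies, keeping each with probability $1/t$, the resulting count is distributed as $Z$. We make three observations.

First, the sequence takes many values. The increment $Z_t-Z_{t-1}$ is at least the polynomial evaluated at the $t$-th copy alone, so it is positive with probability at least $q$. The number of positive increments is at most $L$ and has mean at least $qL$. So with probability at least $q/2$, the sequence $Z_1,\ldots,Z_L$ takes at least $qL/2$ distinct values.

Second, it rarely exceeds $H$. Given the points, with $Z_L=z>0$, the thinned count lies in $[0,z]$ and has mean at least $z/L^r$. It is therefore at least $z/(2L^r)$ with probability at least $1/(2L^r)$. Hence

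$$P(Z_L>H)\;\le\;2L^r\,P(Z>\sqrt L)\;\le\;2L^r\big(\nu\{z:z>\sqrt L\}+\eta\big).$$

Third, its small values are almost always in the support of $\nu$. If $Z_t=z$, then at most $rz$ points occur in the counted sets. Thinning keeps them all with probability at least $L^{-rz}$, and the count is then still $z$. So $P(Z_t=z)\le L^{rz}P(Z=z)$. The probability that some $Z_t$ lies in $[0,H]$ but outside the support of $\nu$ is thus at most $L^{rH+1}\eta$.

The support of $\nu$ has $O(H^{1/(r+1)})=o(L)$ points in $[0,H]$. Also, $L^r\nu\{z:z>\sqrt L\}\to0$, because $\nu$ has moments of all orders. Choose $L$ so large that there are fewer than $qL/2$ such support points and $2L^r\nu\{z:z>\sqrt L\}<q/4$. Then choose $\eta$ so that $(2L^r+L^{rH+1})\eta<q/4$. With positive probability, the sequence takes at least $qL/2$ distinct values, all in $[0,H]$ and all in the support of $\nu$. This is a contradiction. ■

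This completes the proof of Theorem 1.10.

### 1.6.5 Population estimation

Let $f_j=N\,P(D=j)$ be the expected number of balls drawn exactly $j$ times. Chao's inequality $f_1^2\le2f_0f_2$ bounds the number of unseen objects from below, using the numbers seen once and twice [Chao, 1987]. It is usually derived from a parametric assumption about the sampling process. Here it follows from locality alone.

**Corollary 1.14**
Under the assumptions of Section 1.3.1, any $O(N)$ draws that are $o(\sqrt N)$-local satisfy

$$f_1^2\le2f_0f_2+o(N^2).$$

On the other hand, for every $\gamma>0$ there are models with $O(N)$ draws that are $\gamma\sqrt N$-local and have $f_1^2-2f_0f_2=\Omega(N^2)$.

*Proof* Let $\nu$ be the distribution of a Poisson polynomial of degree at most one. Let $\theta$ be the total mean of its variables with coefficient 1. Then $\nu(1)=\theta\nu(0)$ and $\nu(2)\ge\theta^2\nu(0)/2$, so $\nu(1)^2\le2\nu(0)\nu(2)$. This inequality is preserved by limits and, by the Cauchy–Schwarz inequality, by mixtures. So it holds throughout $\mathcal P_1$, and Proposition 1.11 gives the first statement.

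For the second, the distribution $\nu$ of $\binom U2$ in Proposition 1.13 has $\nu(1)=1/(2e)$ and $\nu(2)=0$. It is attainable at size $\gamma\sqrt N$ by Proposition 1.12. Take $\eta$ small enough in Definition 1.9. ■

## 1.7 Related Work

Probabilistic Skolemization, the invariance rule and the semantics used here are due to Milch et al. [2007]. They also observe that one particular consecutive numbering of generated objects leads to very large parent sets. Self-supporting instantiations are the partial worlds built by likelihood weighting [Milch et al., 2005], by MCMC over relational structures [Milch and Russell, 2006], and by the Swift compiler [Wu et al., 2016]. That work keeps instantiations small for a given model. Our bounds range over all the discrete models that perform a given task, and we know of no earlier bounds of this kind for naming in BLOG.

The closest lower bounds concern sampling a permutation of $\{1,\ldots,n\}$ from independent cells that each hold one of $n$ symbols. Alekseev et al. [2025] show that the outputs require $(\log n)^{1/2-o(1)}$ adaptive probes. They note that $O(\log^2n)$ probes suffice, using a shuffle of Czumaj [2015]. In that setting an algorithm may compute freely with the symbols. In ours the objects are interchangeable, and the cost is linear even though auxiliary variables may have infinite ranges. Our results do not imply cell-probe lower bounds. A recent preprint [arXiv:2612.39867] also treats sampled labels as opaque. It asks which distributions a single algorithm can simulate when the population size is unknown, whereas we ask how much each of many outputs must see.

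Bhattacharya et al. [2019] describe the limits of quadratic forms in sparse Bernoulli variables, and $\binom U2$ is one of their examples. In their work the polynomial is given. Proposition 1.11 derives one from an arbitrary local model and relates its degree to the size of the instantiations. The scale $N^{1-1/r}$ is the familiar threshold for $r$-fold birthday coincidences [Diaconis and Mosteller, 1989]. Puig and Kokonendji [2018] established Chao's inequality for a class that includes the compound and mixed Poisson distributions, so the new part of Corollary 1.14 is its dependence on locality.

Several of our tools are standard. The exponential race in Theorem 1.4 is a well-known way to couple many discrete distributions at once; see Angel and Spinka [2019]. Exchanging an object with an unmentioned one, as in Lemma 1.6, is a standard argument in choiceless computation [Blass et al., 1999]. Inequality (1.4) is an approximate form of the correlation inequality of Harris [1960]. The reachable sets in Proposition 1.11 use the observation, familiar from Blum and Impagliazzo [1987], that certificates for different answers must conflict.

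## 1.8 Conclusions and Future Work

In a discrete BLOG model, draws from a set of interchangeable objects can avoid one another only by examining many objects. Probabilistic Skolemization examines, on average, exactly as many as necessary. With linearly many draws, sublinear instantiations do not improve asymptotically on the coverage of independent sampling. They do gain other kinds of expressive power, at each of the sizes $N^{1-1/r}$.

These bounds concern the instantiation needed for each draw. Instantiations for different draws may overlap, as they do in Figure 1.1, so Theorem 1.4 is not a quadratic bound on the time to sample all the names together. Nor does it restrict algorithms that sum out variables analytically.

Several questions remain. Our proofs use instantiations of positive probability, so they do not cover continuous variables. Theorems 1.7 and 1.10 assume a size bound in every world, and it would be useful to know what survives under a bound in expectation. Finally, Theorem 1.10 describes how often a single ball is drawn. A similar description of the entire random structure would show which relational models, such as family trees or citation graphs, can be explored a small piece at a time.

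## References

Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

B. B. Bhattacharya, S. Mukherjee, and S. Mukherjee. Asymptotic distribution of Bernoulli quadratic forms. arXiv:1912.12276, 2019.

A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Annals of Pure and Applied Logic*, 100:141–187, 1999.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *Proc. 28th IEEE Symp. on Foundations of Computer Science*, 1987.

A. Chao. Estimating the population size for capture-recapture data with unequal catchability. *Biometrics*, 43:783–791, 1987.

A. Czumaj. Random permutations using switching networks. In *Proc. 47th ACM Symp. on Theory of Computing*, 2015.

P. Diaconis and F. Mosteller. Methods for studying coincidences. *J. American Stat. Assoc.*, 84:853–861, 1989.

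T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

B. Milch, B. Marthi, S. Russell, D. Sontag, D. L. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. In L. Getoor and B. Taskar, editors, *Introduction to Statistical Relational Learning*. MIT Press, 2007.

B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *10th Int'l Workshop on Artificial Intelligence and Statistics*, 2005.

B. Milch and S. Russell. General-purpose MCMC inference over relational structures. In *Proc. 22nd Conf. on Uncertainty in AI*, 2006.

P. Puig and C. C. Kokonendji. Non-parametric estimation of the number of zeros in truncated count distributions. *Scandinavian J. Statistics*, 45:347–365, 2018.

*Sampling from an unknown uniform generator.* Preprint, arXiv:2612.39867.

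Y. Wu, L. Li, S. Russell, and R. Bodik. Swift: Compiled inference for probabilistic programming languages. In *Proc. 25th Int'l Joint Conf. on AI*, 2016.
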